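# EXACT MINIMAX $L_1$-NORM REGIONS IN SPHERICAL LOG-CONCAVE MODELS AND THE LAPLACE LAW AS A LEAST INFORMATIVE DISTRIBUTION IN FINITE SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least informative distributions for an $m$-variate location parameter are studied at a fixed sample size $n$, in classes of log-concave densities whose central or maximal value is bounded from below. The following is proved for all $m$ and $n$.

(i) Under spherical symmetry, the Laplace density and a level set of the $L_1$-norm criterion form an exact saddle point for the coverage probability of confidence regions of a given volume. This holds in every linear model of full rank.

(ii) Without symmetry, when the procedure may depend on the density, the spherical Laplace law maximizes the least attainable value of each positive integer moment of the effective volume of an equivariant confidence density. For $n\ge2$, the only other maximizers are its volume-preserving affine images.

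(iii) In the setting of (ii), the Laplace law is least informative within a factor $\sqrt2$ for the geometric mean of the effective volume. For the $m$-th root of the volume of confidence regions of a fixed level, the factor is $1+O(m^{-1/2})$, uniformly in $n$.

2020 *Mathematics Subject Classification.* Primary 62F35, secondary 62C20, 62H12, 52A40.

*Key words and phrases.* Finite-sample minimax, multivariate location, $L_1$-norm methods, confidence regions, log-concave densities, rearrangements.

## 1. Introduction

The minimax approach to robust estimation promises a level of accuracy that holds throughout a class of distributions. One finds the member of the class with the least Fisher information and uses the likelihood of that member (*cf.* Huber [10]). The guarantee, however, concerns the asymptotic variance. It does not say that this distribution is the worst one, or that the procedure is the best one, for the sample at hand.

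For a scalar parameter there is an exact theory. Huber [11] obtained minimax confidence intervals of a given length, and Rieder [15] treated a single regression coefficient. The reason is that an interval can miss in only two directions, so the problem reduces to a test between two hypotheses, where least favorable pairs are available (*cf.* Huber & Strassen [12]). Lehmann's comparison of location experiments [13] also rests on the order of the real line. For a vector parameter this reduction is lost. Already for several hypotheses the two-hypothesis construction does not carry over in general (*cf.* Fauß, Zoubir & Poor [7]).

Recent finite-sample work on location gives error bounds for a known multivariate density (Gupta, Lee & Price [9]) and adaptive rates on the line (Compton & Valiant [5], Wang & Gao [19]). We know of no exact counterpart of Huber's intervals for a location vector.

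Shevlyakov & Lee [17] considered spherically symmetric exponential-power densities in $\mathbb R^m$ under the restriction $f(0)\ge1/(2a^m)$, under a bound on the variance, and under both. With the first restriction, they found that Fisher information in this parametric family is least for the Laplace density

$$L(x)=c\,e^{-|x|/\beta},\qquad c=\frac1{2a^m},\qquad c\,m!\,\omega_m\beta^m=1, \tag{1.1}$$

where $\omega_m$ is the volume of the unit ball. This leads to the $L_1$-norm estimator, or spatial median.

In this paper, we show that their conclusion has an exact nonparametric form. In Section 2, the $L_1$-norm method is proved to give minimax confidence regions over all spherically symmetric log-concave densities with $f(0)\ge c$. The result holds for every dimension, sample size, volume and linear design. Some restriction of shape is needed, since an arbitrary density can be raised at the origin by a spike that the sample almost never meets.

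In Section 3, we remove symmetry and compare $L$ with all log-concave densities satisfying $\sup f\ge c$. There the procedure may depend on $f$, so the results identify the least informative distribution and do not give a saddle point. The comparison is exact for the integer moments of the effective volume defined below. It is approximate, with explicit errors, for the geometric mean and for confidence regions of a fixed level.

## 2. Problem Statement and Main Result

Consider the linear model

$$y_i=B_i\theta+x_i,\qquad i=1,\cdots,n,\qquad \theta\in\mathbb R^d, \tag{2.1}$$

with independent errors $x_i\in\mathbb R^m$ of common distribution $f$. We write it as $\mathbf y=B\theta+\mathbf x$ and assume that the known $mn\times d$ matrix $B$ has rank $d$. The *location model* is the case where $d=m$ and every $B_i$ is the identity. When $f$ is a density, put $F(\mathbf x)=\prod_if(x_i)$.

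The sets $\mathbf x+B\mathbb R^d$ are called *fibres*. Given the fibre of the error vector, its position $t$ on that fibre has a density proportional to $F(\mathbf x+Bt)$.

A *region of volume at most* $v$ is a Borel function $\chi(\theta,\mathbf y)\in[0,1]$ with $\int\chi(\theta,\mathbf y)\,d\theta\le v$ for all $\mathbf y$. Its value is the probability that $\theta$ is included. Its guaranteed coverage is

$$C(\chi,f)=\inf_\theta E_f\,\chi(\theta,B\theta+\mathbf x).$$

No equivariance is required. The *$L_1$-norm region* $\chi_v^*$ is constructed as follows.

(i) Form the convex and coercive criterion $S(\theta)=\sum_i|y_i-B_i\theta|$.

(ii) If the set of its minimizers has volume at most $v$, take the set $\{\theta:S(\theta)\le s\}$ whose volume is exactly $v$.

(iii) If the set of its minimizers has volume $w>v$, include each minimizer with probability $v/w$.

Case (iii) does not occur in the location model with $m\ge2$.

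We also use a second measure of accuracy. An equivariant *confidence density* is a function $\theta\mapsto Q(\mathbf y-B\theta)$, where $Q\ge0$ is Borel and $\int Q(\mathbf x+Bt)\,dt\le1$ for all $\mathbf x$. The reciprocal $1/Q(\mathbf x)$ of its value at the true parameter is the *effective volume*. It bounds the volume of the set of parameters that are rated at least as highly as the true one. Put

$$R_k(Q,f)=\left(E_f\,Q(\mathbf x)^{-k}\right)^{1/k}\quad(k>0),\qquad R_0(Q,f)=\exp E_f[-\log Q(\mathbf x)],$$

where an undefined expectation is read as $+\infty$, and let $R_k(f)=\inf_QR_k(Q,f)$.

For Gaussian errors with covariance matrix $\Sigma$ in the location model, $R_0(f)=(2\pi e)^{m/2}\det(\Sigma/n)^{1/2}$. Thus these risks are finite-sample counterparts of the determinant criterion used in [17].

**Proposition 1.** *Let $f$ be log-concave, $k\ge0$ and $s=1/(k+1)$. Then $R_k(f)$ is attained by*

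$$Q_k(\mathbf x)=F(\mathbf x)^s\Big/\int F(\mathbf x+Bt)^s\,dt,$$

*with $Q_k=0$ where the denominator vanishes. For $k>0$,*

$$R_k(f)^k=\int F(\mathbf x)^s\left(\int F(\mathbf x+Bt)^s\,dt\right)^kd\mathbf x. \tag{2.2}$$

*Proof.* The integrals are finite because log-concave densities decay exponentially. For $k>0$, Hölder's inequality on a fibre gives

$$\int F^s\,dt\le\left(\int FQ^{-k}\,dt\right)^s\left(\int Q\,dt\right)^{1-s}.$$

Hence $\int FQ^{-k}dt\ge(\int F^sdt)^{k+1}$, with equality for $Q_k$. It remains to integrate over the fibres.

For $k=0$, $Q_0$ is the conditional density on the fibre. Therefore $E_f(Q/Q_0)\le1$ and $E_f\log(Q/Q_0)\le0$. Finally, $\log Q_0$ is integrable, since $F$ and its marginals are log-concave. □

Thus $\log R_k(f)$ is Arimoto's conditional entropy [1] of order $1/(k+1)$ under the flat prior. For $k=0$ it is the mean Shannon entropy of the posterior. We write $Q_k^*$ for the optimal confidence density when $f=L$.

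Now introduce the class

$$\mathcal F_1=\{f:\ f\text{ is log-concave},\ \ f(0)\ge c,\ \ x/|x|\text{ is uniform on the unit sphere}\}.$$

It contains all spherically symmetric log-concave densities with $f(0)\ge c$. For $m=1$, the last condition only says that the median is zero.

Let $\mathcal P$ be the class of distributions of $\xi z$, where $z$ has density $L$ and $\xi\in[0,1]$ is a random variable that may depend on $z$. This class is convex. It contains every spherically symmetric distribution with $P(|x|>r)\le P(|z|>r)$ for all $r$.

**Proposition 2.** *The class $\mathcal F_1$ is contained in $\mathcal P$.*

*Proof.* Let $f\in\mathcal F_1$. The direction is uniform under both $f$ and $L$, so for almost every unit vector $u$,

$$\int_0^\infty\big(f(ru)-L(ru)\big)r^{m-1}dr=0.$$

The function $r\mapsto\log f(ru)-\log L(ru)$ is concave and is nonnegative at $r=0$. Hence the integrand is nonnegative on an initial interval and negative afterwards, and its integral over every $[0,r]$ is nonnegative. Given the direction, the radius is therefore stochastically smaller under $f$ than under $L$. Use the same direction for $x$ and $z$, and couple the radii by their conditional quantiles. □

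**Theorem 2.1.** *In model (2.1), for every $f\in\mathcal P$, every $v>0$ and every region $\chi$ of volume at most $v$,*

$$C(\chi,L)\le C(\chi_v^*,L)\le C(\chi_v^*,f). \tag{2.3}$$

*For every real $k\ge0$ and every equivariant confidence density $Q$,*

$$R_k(Q_k^*,f)\le R_k(Q_k^*,L)\le R_k(Q,L). \tag{2.4}$$

*Thus $L$ is least favorable and the $L_1$-norm procedures are minimax in every class $\mathcal F$ with $L\in\mathcal F\subset\mathcal P$. This applies to $\mathcal F_1$ and to its spherically symmetric part.*

*Proof.* Write $x_i=\xi_iz_i$ with independent pairs $(\xi_i,z_i)$. Since $|z_i-x_i|=|z_i|-|x_i|$, the triangle inequality gives

$$|x_i+h|-|x_i|\ge|z_i+h|-|z_i|\qquad\text{for all }h\in\mathbb R^m. \tag{2.5}$$

This is the familiar inequality that makes Voronoi cells star-shaped. Here it compares the true parameter with all its competitors under a single coupling. Put

$$\Delta_{\mathbf x}(t)=\sum_i\big(|x_i+B_it|-|x_i|\big)=S(\theta-t)-S(\theta),$$

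where $\theta$ is the true value. Then

$$\Delta_{\mathbf x}(t)\ge\Delta_{\mathbf z}(t)\qquad\text{for all }t\in\mathbb R^d. \tag{2.6}$$

Let $M(\mathbf x)$ and $N(\mathbf x)$ be the volumes of $\{\Delta_{\mathbf x}<0\}$ and $\{\Delta_{\mathbf x}\le0\}$. The true value minimizes $S$ exactly when $M=0$. By the construction of the region,

$$\chi_v^*(\theta,B\theta+\mathbf x)=\begin{cases}1,&\text{for }N\le v,\\ v/N,&\text{for }N>v,\ M=0,\\ 0,&\text{for }N>v,\ M>0.\end{cases}$$

This expression does not depend on $\theta$ and is nonincreasing in $M$ and $N$. By (2.6), $M(\mathbf x)\le M(\mathbf z)$ and $N(\mathbf x)\le N(\mathbf z)$. Taking expectations proves the right inequality in (2.3).

The left inequality follows by the usual averaging argument of Hunt–Stein type. Let $F$ be the product Laplace density, so that $F(\mathbf y-B\theta)=c^ne^{-S(\theta)/\beta}$. For each $\mathbf y$, the Neyman–Pearson lemma gives

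$$\int\chi(\theta,\mathbf y)F(\mathbf y-B\theta)\,d\theta\le G(\mathbf y):=\int\chi_v^*(\theta,\mathbf y)F(\mathbf y-B\theta)\,d\theta.$$

Let $B^+$ be a left inverse of $B$, and let $\Theta_T$ be the centered ball of radius $T$ in $\mathbb R^d$. The substitution $\mathbf y=B\theta+\mathbf z$ shows that

$$\int_{B^+\mathbf y\in\Theta_T}G(\mathbf y)\,d\mathbf y=\operatorname{vol}(\Theta_T)\,C(\chi_v^*,L).$$

If $\theta\in\Theta_T$ and $|B^+\mathbf z|\le r$, then $B^+\mathbf y\in\Theta_{T+r}$. Averaging the coverage of $\chi$ over $\Theta_T$, we obtain

$$C(\chi,L)\le P(|B^+\mathbf z|>r)+(1+r/T)^d\,C(\chi_v^*,L).$$

Let $T\to\infty$ and then $r\to\infty$.

Finally,

$$\frac1{Q_k^*(\mathbf x)}=\int\exp\left(-\frac{\Delta_{\mathbf x}(t)}{(k+1)\beta}\right)dt. \tag{2.7}$$

Hence (2.6) gives the left inequality in (2.4). The right one is Proposition 1. □

The region $\chi_v^*$ does not involve $a$, so it is minimax for all values of $a$ at once. Only its guaranteed level depends on $a$, and that level can be computed by simulating Laplace errors. The proof also allows the errors to have different distributions in $\mathcal P$.

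Among spherically symmetric distributions, the class $\mathcal P$ cannot be enlarged. Indeed, in the location model with $n=1$ the region is a ball, and the right inequality in (2.3) for all $v$ says that $|x|$ is stochastically smaller than $|z|$.

We now add a bound on the variance. Let $\mathcal F_{12}$ consist of the spherically symmetric members of $\mathcal F_1$ whose coordinates have variance at most $\overline\sigma^2$. The switching thresholds of [17] are

$$\phi_1(m)=\frac{2^{2/m}}{2\pi},\qquad\phi_2(m)=(m+1)\left(\frac2{m!\,\omega_m}\right)^{2/m}.$$

**Corollary 2.1.** *Consider the location model with any $n$ and the class $\mathcal F_{12}$. If $\overline\sigma^2/a^2\ge\phi_2(m)$, then the saddle points (2.3) and (2.4) hold in this class. If $\overline\sigma^2/a^2\le\phi_1(m)$, then the Gaussian law $N(0,\overline\sigma^2I)$ and the confidence density $N(\overline y,\overline\sigma^2I/n)$ form a saddle point for $R_0$.*

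*Proof.* The coordinates of $L$ have variance $(m+1)\beta^2=\phi_2(m)a^2$. Thus the first condition says that $L\in\mathcal F_{12}$, and Theorem 2.1 applies.

The second condition says that the Gaussian law belongs to $\mathcal F_{12}$, and the rest is the classical maximum entropy argument. The stated confidence density is optimal for the Gaussian law by Proposition 1. Its logarithmic risk under $f$ is

$$\frac m2\log\frac{2\pi\overline\sigma^2}n+\frac{nE_f|\overline x|^2}{2\overline\sigma^2},$$

and this is largest when the variance equals $\overline\sigma^2$. □

**Corollary 2.2.** *Consider finitely many hypotheses $y_i=\mu_i^{(j)}+x_i$, $i=1,\cdots,n$, with known means and prior weights $w_j>0$. Choose the first $j$ that minimizes $\sum_i|y_i-\mu_i^{(j)}|-\beta\log w_j$. Each error probability of this rule is maximized over $\mathcal P$ at $L$, and the rule is minimax over $\mathcal P$ for their weighted sum.*

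*Proof.* By (2.5), a correct decision with errors $\mathbf z$ remains correct with errors $\mathbf x$. Under $L$ the rule is Bayes. □

The next statement shows that this mechanism is unavailable for the $L_p$-norm methods with $p>1$, even if only stochastic order is required.

**Proposition 3.** *Let $V$ be differentiable and strictly convex on $\mathbb R^m$, and let $x,z$ be random vectors. If $V(x+h)-V(x)$ is stochastically at least as large as $V(z+h)-V(z)$ for each $h$, then $x$ and $z$ have the same distribution.*

*Proof.* Replace $h$ by $\varepsilon h$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Then $\langle\nabla V(x),h\rangle$ stochastically dominates $\langle\nabla V(z),h\rangle$. Using $-h$ gives the reverse relation. By the Cramér–Wold theorem, $\nabla V(x)$ and $\nabla V(z)$ have the same distribution, and $\nabla V$ is injective. □

## 3. Least informative distributions without symmetry

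Throughout this section we consider the location model and the class

$$\mathcal G=\{f:\ f\text{ is a log-concave density on }\mathbb R^m,\ \ \sup f\ge c\}.$$

The risks $R_k(f)$ are invariant under volume-preserving affine transformations of $f$.

Let $g^\star$ denote the symmetric decreasing rearrangement of $g$, and let $A^\star$ be the centered ball with the same volume as a set $A$. We use two known results.

First, for nonnegative measurable functions $g_l$ on $\mathbb R^m$ whose positive level sets have finite volume, and for real numbers $b_{lr}$,

$$\int\prod_lg_l\Big(\sum_rb_{lr}w_r\Big)\prod_rdw_r\le\int\prod_lg_l^\star\Big(\sum_rb_{lr}w_r\Big)\prod_rdw_r \tag{3.1}$$

(Brascamp, Lieb & Luttinger [3]). Wang & Madiman [18] applied this inequality to entropies of sums.

Second, a convex body is an ellipsoid if the midpoints of every family of parallel chords through its interior lie in a hyperplane. This is the Bertrand–Brunn theorem (*cf.* [14, Section 2.12]). The passage from equality under Steiner symmetrization to ellipsoids is modeled on the treatment of the Riesz inequality (*cf.* Burchard [4]).

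**Theorem 3.1.** *For all integers $m,n,k\ge1$ and every $f\in\mathcal G$,*

$$R_k(f)\le R_k(L). \tag{3.2}$$

*If $n\ge2$, equality holds if and only if $f(x)=L(Tx+b)$ almost everywhere, for a vector $b$ and a matrix $T$ with $|\det T|=1$.*

*Proof.* Put $s=1/(k+1)$ and $t_0=0$. Since $k$ is an integer, (2.2) becomes

$$R_k(f)^k=\int\prod_{i=1}^n\prod_{j=0}^kf(x_i+t_j)^s\;dx_1\cdots dx_n\,dt_1\cdots dt_k. \tag{3.3}$$

By the Brunn–Minkowski inequality $f^\star$ is log-concave, and $f^\star(0)=\sup f$. Hence $f^\star\in\mathcal F_1$. From (3.1) and Theorem 2.1,

$$R_k(f)\le R_k(f^\star)\le R_k(Q_k^*,f^\star)\le R_k(L). \tag{3.4}$$

This proves (3.2). The affine images of $L$ in the statement give equality by invariance. Suppose now that $n\ge2$ and that equality holds.

*Step 1. The rearrangement is $L$.* Couple $f^\star$ with $L$ as in Proposition 2. If $|x_i|<|z_i|$, then (2.5) is strict at $h=-z_i$, and hence in a neighborhood of that point. By (2.7), $Q_k^*(\mathbf x)>Q_k^*(\mathbf z)$ in this case. Since $R_k(L)$ is finite, equality in the last part of (3.4) forces $x_i=z_i$ almost surely. Thus $f^\star=L$.

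Take the upper semicontinuous version of $f$. The sets $A_\lambda=\{f\ge\lambda\}$, $0<\lambda<c$, are nested convex bodies, and $A_\lambda^\star$ has radius $\beta\log(c/\lambda)$. Their volumes are continuous in $\lambda$, so the bodies are continuous in the Hausdorff metric.

*Step 2. Reduction to four sets.* Insert $f^s=\int_0^c\mathbf 1_{A_\lambda}\,d(\lambda^s)$ into each factor of (3.3). This represents $R_k(f)^k$ as an integral over arrays $(\lambda_{ij})$ of

$$\operatorname{vol}\{(x_1,\cdots,x_n,t_1,\cdots,t_k):\ x_i+t_j\in A_{\lambda_{ij}}\text{ for all }i,j\}. \tag{3.5}$$

By (3.1), this volume is at most the corresponding volume for the balls. Both volumes are continuous in the array. Equality in (3.4) therefore makes them equal for every array.

Fix $\lambda,\lambda'\in(0,c)$ and write $A=A_\lambda$, $A'=A_{\lambda'}$. Choose $\lambda_{10}=\lambda'$. Give the value $\lambda$ to $\lambda_{11},\lambda_{20},\lambda_{21}$, to $\lambda_{i0}$ for $i\ge3$, and to $\lambda_{1j}$ for $j\ge2$. These constraints bound all the variables.

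Take the remaining levels so small that their constraints are redundant for the balls. Omitting those constraints can only increase (3.5). After they are omitted, the variables $x_i$, $i\ge3$, and $t_j$, $j\ge2$, contribute the same factor $\operatorname{vol}(A)^{n+k-3}$ on both sides. We obtain

$$D(A',A):=\int\mathbf 1_{A'}(x_1)\mathbf 1_A(x_1+t)\mathbf 1_A(x_2)\mathbf 1_A(x_2+t)\,dx_1dx_2dt\ \ge\ D(A'^\star,A^\star). \tag{3.6}$$

*Step 3. Midpoints of chords.* Fix a unit vector $e$. For $w$ in the interior of the projection of $A$ on $e^\perp$, let $\gamma(w)$ and $\ell(w)$ be the midpoint and the half-length of the chord over $w$. Define $\gamma'$ and $\ell'$ in the same way for $A'$. All these functions are continuous. By Fubini's theorem,

$$D(A',A)=\int\Psi\big(\gamma'(w_1)-\gamma(w_1+u)-\gamma(w_2)+\gamma(w_2+u)\big)\,dw_1dw_2du. \tag{3.7}$$

Here $\Psi$ is the convolution of the indicators of four centered intervals with half-lengths

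$$\ell_1=\ell'(w_1),\quad\ell_2=\ell(w_1+u),\quad\ell_3=\ell(w_2),\quad\ell_4=\ell(w_2+u).$$

For $m=1$ there is no outer integration. Explicitly,

$$\Psi(\tau)=\int_{|\ell_1-\ell_2|}^{\ell_1+\ell_2}\int_{|\ell_3-\ell_4|}^{\ell_3+\ell_4}\operatorname{length}\big([-r,r]\cap[\tau-r',\tau+r']\big)\,dr'dr.$$

Thus $\Psi(\tau)\le\Psi(0)$. If all four half-lengths lie in an interval $(\rho,2\rho)$, the inequality is strict for $\tau\ne0$. Indeed, both ranges of integration then contain $[\rho,2\rho]$, and the overlap strictly decreases wherever $|r-r'|<|\tau|$.

Replacing the argument of $\Psi$ in (3.7) by zero gives the value of $D$ for the Steiner symmetrals of $A'$ and $A$. By (3.1), that value is at most $D(A'^\star,A^\star)$. In view of (3.6) and continuity,

$$\gamma'(w_1)-\gamma(w_1+u)-\gamma(w_2)+\gamma(w_2+u)=0 \tag{3.8}$$

whenever the ratio of the largest half-length to the smallest is less than two.

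*Step 4. Ellipsoids.* Take $\lambda'=\lambda$, small $u$ and $w_2=w_1+u$ in (3.8). The continuous function $\gamma$ then satisfies Jensen's equation locally, so it is affine. This holds for every $e$. Hence every $A_\lambda$ is an ellipsoid.

Fix $\lambda$ and apply a volume-preserving affine map that makes $A$ a centered ball. Then $\gamma=0$ for every $e$. If $\lambda'$ is close to $\lambda$, we have $0.9A\subset A'\subset1.1A$, and (3.8) applies near the origin for every $e$. It shows that the affine function $\gamma'$ vanishes. Thus $A'$ is symmetric about every hyperplane through the origin, and so it is a centered ball.

The center of $A_\lambda$ and its shape up to dilation are therefore locally constant in $\lambda$, hence constant on $(0,c)$. After one volume-preserving affine map, $f=f^\star=L$. □

For $k=1$ the constant can be written out. The Fourier transform of $\sqrt L$ is proportional to $(1+4\beta^2|\cdot|^2)^{-(m+1)/2}$, and the inverse transform of its square is expressed by the Macdonald function $K_\nu$ with $\nu=m/2+1$. Thus every log-concave density satisfies the sharp affine invariant inequality

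$$\int\left(\int\sqrt{f(x)f(x+t)}\,dx\right)^ndt\le\frac{2^m}{(m-1)!\,\sup f}\int_0^\infty\left(\frac{2^{1-\nu}r^\nu K_\nu(r)}{\Gamma(\nu)}\right)^nr^{m-1}dr.$$

For $k=0$ there is no representation (3.3), and we argue differently. Put

$$H=\frac1c\left(\frac e{\sqrt n}\right)^m,\qquad\kappa_m=\frac{e^m\,m!\,\omega_m}{(2\pi em)^{m/2}}.$$

We need three known inequalities. For a log-concave density $f$,

$$E_f[-\log f(x)]\le m-\log\sup f,\qquad\operatorname{Var}_f\log f(x)\le m \tag{3.9}$$

(*cf.* Bobkov & Madiman [2] and Fradelizi, Madiman & Wang [8]). For a density $p$ with finite variance and finite Fisher information, Stam's inequality reads

$$-\int p\log p\ge\frac m2\log\frac{2\pi em}{\int|\nabla\log p|^2p} \tag{3.10}$$

(*cf.* Dembo, Cover & Thomas [6]).

**Theorem 3.2.** *For all $m,n\ge1$ and every $f\in\mathcal G$,*

$$R_0(f)\le H\le\kappa_mR_0(L)<\sqrt2\,R_0(L).$$

*Thus the mean posterior entropy under $f$ exceeds that under $L$ by less than half a bit.*

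*Proof.* The first inequality combines (3.9) with a vector case of the entropy inequality of Zamir & Feder [20]. We prove it by transport, in the manner of Rioul [16], because the resulting confidence density is needed below.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $f_l$ and $F_l$ be the conditional density and distribution function, under $f$, of the $l$-th coordinate given the preceding ones. Put

$$g_{il}=\Phi^{-1}\big(F_l(x_{il}\mid x_{i1},\cdots,x_{i,l-1})\big),\qquad\overline g_l=\frac1n\sum_ig_{il},$$

$$Q^{(l)}(\mathbf x)=\sqrt n\,\varphi(\sqrt n\,\overline g_l)\prod_{i=1}^n\left(\frac{f_l(x_{il}\mid x_{i1},\cdots,x_{i,l-1})}{\varphi(g_{il})}\right)^{1/n},\qquad Q=\prod_{l=1}^mQ^{(l)}.$$

Set $Q^{(l)}=0$ if some $(x_{i1},\cdots,x_{il})$ is outside the interior of the support of the corresponding marginal of $f$.

Shift all the $x_i$ by $t=(t_1,\cdots,t_m)$. The factor $Q^{(l)}$ depends only on $t_1,\cdots,t_l$. For fixed $t_1,\cdots,t_{l-1}$, it is positive on an open interval of values of $t_l$, possibly empty. On that interval the ratio under the product equals $\partial g_{il}/\partial t_l$. The inequality between the arithmetic and geometric means gives

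$$Q^{(l)}\le\frac{\partial}{\partial t_l}\Phi(\sqrt n\,\overline g_l),\qquad\text{so}\qquad\int Q^{(l)}dt_l\le1.$$

Integrating successively in $t_m,\cdots,t_1$, we see that $Q$ is a confidence density.

Under $f$, the vectors $g_i=(g_{i1},\cdots,g_{im})$ are independent and standard Gaussian, and

$$\eta:=-\log Q=-\frac m2\log n+\left(\frac n2|\overline g|^2-\frac1{2n}\sum_i|g_i|^2\right)-\frac1n\sum_i\log f(x_i). \tag{3.11}$$

The bracket has mean zero. By (3.9), $E\eta\le\log H$, and so $R_0(f)\le H$.

Now let the errors $z_i$ have density $L$. Then $\log R_0(L)$ is the mean entropy of the conditional density $p$ on the fibre. Its score at the true position is $-\beta^{-1}\sum_iz_i/|z_i|$. Hence the mean of $\int|\nabla\log p|^2p$ over the fibres equals $n/\beta^2$. From (3.10) and Jensen's inequality,

$$R_0(L)\ge(2\pi em\beta^2/n)^{m/2}=H/\kappa_m.$$

Finally, write $\log\Gamma(r+1)=r\log r-r+\frac12\log(2\pi r)+\mu(r)$. The remainder $\mu$ is strictly decreasing by Binet's formula. Since $\omega_m=\pi^{m/2}/\Gamma(m/2+1)$,

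$$\log\kappa_m=\tfrac12\log2+\mu(m)-\mu(m/2)<\tfrac12\log2.\qquad\square$$

The factor $\kappa_m$ applies to the whole $m$-dimensional volume. Some of its values are given in Table 1.

Table 1. The upper bound for $R_0(f)/R_0(L)$ in the class $\mathcal G$

| $m$ | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| $\kappa_m$ | 1.315 | 1.359 | 1.376 | 1.385 | 1.391 | $\sqrt2$ |

We return to confidence regions. Let $v_f(\alpha)$ be the infimum of those $v$ for which some region of volume at most $v$ has $C(\chi,f)\ge1-\alpha$.

**Corollary 3.1.** *For $0<\alpha<1$ and all $m,n\ge1$,*

$$\frac{1-\alpha}2\,H\exp\left(-\frac{3\sqrt m}{1-\alpha}\right)\le v_L(\alpha)\le\sup_{f\in\mathcal G}v_f(\alpha)\le H\exp\sqrt{\frac{3m}{2\alpha}}.$$

*In particular, for fixed $\alpha$ and uniformly in $n$,*

$$\sup_{f\in\mathcal G}v_f(\alpha)^{1/m}=\big(1+O(m^{-1/2})\big)\,v_L(\alpha)^{1/m}.$$

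*Proof.* The bracket in (3.11) is distributed as $\frac12(1-\frac1n)U_1-\frac1{2n}U_2$, where $U_1$ and $U_2$ are independent chi-square variables with $m$ and $m(n-1)$ degrees of freedom. Its variance is $m(n-1)/(2n)$. By (3.9) and the Cauchy–Schwarz inequality,

$$\sqrt{\operatorname{Var}\eta}\le\sqrt{\frac{m(n-1)}{2n}}+\sqrt{\frac mn}\le\sqrt{\frac{3m}2}.$$

The region $\{\theta:Q(\mathbf y-B\theta)\ge1/v\}$ has volume at most $v$ and coverage $P(\eta\le\log v)$. Chebyshev's inequality gives the upper bound.

For the lower bound take $f=L$, for which $E\eta=\log H$. Put

$$\zeta=-\log Q_0^*-\log H=(\eta-E\eta)+\log(Q/Q_0^*).$$

We have $E(Q/Q_0^*)\le1$ and $(\log u)_+\le u/e$, so $E\zeta_+\le\frac12\sqrt{3m/2}+1/e$. Theorem 3.2 gives $E\zeta\ge-\frac12\log2$. Therefore $E\zeta_-=E\zeta_+-E\zeta\le\frac32\sqrt m$.

With $r=3\sqrt m/(1-\alpha)$, Markov's inequality yields $P(\zeta<-r)\le(1-\alpha)/2$. Outside this event, the conditional density $Q_0^*$ on the fibre is at most $e^r/H$. Hence

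$$C(\chi_v^*,L)\le\frac{1-\alpha}2+\frac{ve^r}H.$$

By (2.3), the same bound holds for every region of volume at most $v$. Coverage $1-\alpha$ thus requires $v\ge\frac12(1-\alpha)He^{-r}$. □

## 4. Concluding remarks

The proof of Theorem 2.1 uses only the triangle inequality and homogeneity of the Euclidean norm. It remains valid for any other norm, provided that $L$, $S$ and $\mathcal P$ are defined by that norm. For $m=1$ the theorem applies to least absolute deviations regression with any design of full rank, over all log-concave errors with median zero and $f(0)\ge1/(2a)$.

The class $\mathcal P$ has at most exponential tails, so no minimax property under gross errors is claimed. The results concern coverage and volume, and they do not determine the minimax quadratic risk of a point estimator.

Two questions remain open. The first is the finite-sample solution in the zone $\phi_1(m)<\overline\sigma^2/a^2<\phi_2(m)$, between the two branches of Corollary 2.1. The second is whether $L$ is exactly least informative in the whole class $\mathcal G$ for $R_0$ and for $v_f(\alpha)$, as it is for the integer moments in Theorem 3.1.
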